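# Blind Unlimited Sampling of Multiband Signals: Single-Channel Unfolding from a Fold-Free Prefix Above Twice the Landau Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unfolding of uniform, single-channel modulo samples of a bounded signal with $P$ bands at unknown carrier frequencies. The theorem of Shtendel and Bhandari needs the carriers, a fold-free prefix of samples, and a sampling rate exponential in $P$. We keep the prefix assumption and prove that a causal least-squares predictor unfolds the samples without the carriers, at every rate above twice the Landau rate. It uses only bounds on the number, width and amplitude of the bands. At or below this rate, no blind decoder succeeds on all signals. As the dynamic range grows, our noiseless prefix length is optimal among causal decoders up to an absolute constant. With a prefix longer by a logarithmic factor, the tolerance to bounded noise has the optimal exponent. A variant covers finite-energy signals whose aliased spectrum is any set filling less than half of the sampling band, provided that the noise and the energy preceding the record are small.

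**Index Terms:** Linear prediction, modulo sampling, multiband signals, spectrum-blind recovery.

## I. Introduction

A multiband (MB) signal occupies a few frequency intervals within a much wider range. In spectrum monitoring and cognitive radio, the receiver does not know where these intervals lie, and their power levels can differ greatly. The first difficulty is the subject of spectrum-blind sampling [1], [2]. The second motivates the Unlimited Sensing Framework (USF) [3], which reduces the input modulo $2\lambda$ before digitization and restores it in software.

For finite-energy bandlimited inputs, Romanov and Ordentlich [4] showed that linear prediction removes the folds at any rate above Nyquist. Recent work sharpens difference-based guarantees [5] and establishes stability under an energy bound [6]. In these results the band is known.

Shtendel and Bhandari [7, Theorem 1] treat $P$ bands of half-width $\Omega_B$. They recover the samples if the carriers are known, a sufficiently long initial segment is free of folds, and the sampling period satisfies

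$$T_S<\frac{1}{2^{P-1}e\,\Omega_B}.\tag{1}$$

They name an unknown number of bands as a topic for future work.

Spectrum-blind USF has been approached through multi-channel architectures [8]. The closest single-channel method is that of Weiss, Huang, Ordentlich and Wornell [9], who learn a predictor from previously unfolded samples. Their converter adapts its gain, and their analysis is asymptotic and assumes a stationary random input. We adopt the idea of a learned predictor, but fix the converter and require success at every sample of every admissible signal. To our knowledge, the sampling rate needed for such a guarantee has not been determined before.

**Contributions.** Let $\mu$ be the ratio of the Landau rate to the sampling rate, and let $\rho\ge2$ be the ratio of the amplitude bound to $\lambda$.

1. Theorem 1 removes the knowledge of the carriers and replaces (1) by $\mu<1/2$, that is, $T_S<\pi/(2P\Omega_B)$. It needs a fold-free prefix of $O\big(P(1-2\mu)^{-2}\log\frac{P\rho}{1-2\mu}\big)$ samples. The cost per sample is quadratic in that length.
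2. Theorem 2 removes the bound on the number of bands for finite-energy signals. It assumes that the noise and the energy before the first sample are small.
3. Theorem 3 shows that $\mu<1/2$ is necessary for blind unfolding. As $\rho\to\infty$, it also shows that our algorithm can be tuned to the optimal noise exponent, $2\mu/(1-2\mu)$, or to the optimal order of the causal prefix, $P\log\rho/\log(1/\sin\pi\mu)$.

The same factor of two appears in linear blind sampling [2], where the obstacle is aliasing. Here we recover the sample sequence, as in [7, Theorem 1], and the obstacle is folding. Passing from the samples to the analog signal still requires an alias-free rate and knowledge of the Nyquist zone of each band.

**Notation.** We write $\mathsf e(\xi)=e^{2\pi\jmath\xi}$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Logarithms are natural, and $|K|$ is the measure of $K\subset\mathbb R/\mathbb Z$. A sequence $h$ has transform $\widehat h(\xi)=\sum_i h[i]\mathsf e(i\xi)$. A filter is *monic of order $L$* if it is supported in $\{0,\dots,L\}$ and $h[0]=1$.

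## II. Towards Blind Recovery

**Signal Model.** Let $\mathcal X$ be the class of signals

$$x(t)=\sum_{p=0}^{P-1}\varphi_p(t)e^{-\jmath\omega_pt},\qquad \|\varphi_p\|_\infty\le\beta,$$

where each $\varphi_p$ is bandlimited to $[-\Omega_B,\Omega_B]$. The carriers $\omega_p\in\mathbb R$ are arbitrary, and no decay or band separation is assumed. The Landau rate of the class is $P\Omega_B/\pi$. Define

$$\mu=\frac{P\Omega_BT_S}{\pi},\qquad \rho=\frac{P\beta}{\lambda},$$

and assume $\rho\ge2$ throughout. The class grows with $P$, $\Omega_B$ and $\beta$, so upper bounds may be used for all three.

**Problem Formulation.** Let $x[k]=x(kT_S)$ and $u=x+\eta$, where $\eta$ is noise. The map $\mathscr M_\lambda$ reduces real and imaginary parts modulo $2\lambda$ to $[-\lambda,\lambda)$. We observe

$$y[k]=\mathscr M_\lambda(u[k])=u[k]-r[k],\qquad r[k]\in\Lambda=2\lambda(\mathbb Z+\jmath\mathbb Z),\quad k\ge0.$$

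The record has a *fold-free prefix of length $k_0$* if $r[k]=0$ for $0\le k<k_0$. To *unfold* is to recover $u$ exactly, which gives $x$ up to the noise. A decoder is *blind* if it is not given the carriers. It is *causal* if its output at time $k$ uses only $y[0],\dots,y[k]$.

Our recovery proofs use only $y=u-r$. They therefore also cover noise added after folding, such as quantization error.

**Solution Approach.** If a monic filter $h$ satisfies $|(h*u)[k]|<\lambda$, then $u[k]$ is determined by $y[k]$ and the past. In [4] and [7], this filter is built from the known spectrum. We instead fit a filter to the last $2L$ unfolded samples. We then show that it works whenever a suitable reference filter exists. The reference filter depends on the carriers, but it appears only in the proof.

### A. The Adaptive Filter

Fix $L\ge1$ and $\tau>0$. Let $g_k$ be the unique monic filter of order $L$ that minimizes

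$$\tau^2\|g\|_2^2+\sum_{i=1}^{L}|(g*u)[k-i]|^2.\tag{2}$$

It depends only on $u[k-2L],\dots,u[k-1]$.

The next lemma controls its error at the unseen sample. Commuting a fitted filter with a reference filter is an idea from structure-blind estimation [10], [11]. An exact version underlies Massey's analysis of linear recurrences [12].

**Lemma 1.** *Let $u$ be any sequence. Suppose that a monic filter $h$ of order $L$ satisfies*

$$\|h\|_2\le A,\qquad \mathcal E_k(h):=\Big(\sum_{i=0}^{L}|(h*u)[k-i]|^2\Big)^{1/2}\le A\tau.$$

*Then $|(g_k*u)[k]|\le2A^2\tau$.*

*Proof.* Write $g=g_k$. Evaluating $h*(g*u)=g*(h*u)$ at $k$ gives

$$(g*u)[k]=\sum_{i=0}^Lg[i]\,(h*u)[k-i]-\sum_{i=1}^Lh[i]\,(g*u)[k-i].$$

By Cauchy–Schwarz,

$$|(g*u)[k]|^2\le\Big(\tau^2\|g\|_2^2+\sum_{i=1}^L|(g*u)[k-i]|^2\Big)\Big(\tau^{-2}\mathcal E_k(h)^2+\|h\|_2^2\Big).$$

The first factor is the minimum of (2). It is at most the value at $h$, and hence at most $2A^2\tau^2$. The second factor is at most $2A^2$. ∎

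A reference filter must therefore be small on the signal without being too large elsewhere. The following one is a truncated version of the outer function of Szegő's prediction theory. Its construction is given in Section V.

**Lemma 2.** *Let $\mu<\nu<1/2$. Take integers $n\ge4P/(\nu-\mu)$ and $N\ge\log n$, and set $L=8nN$ and $A=e^{\nu N}$. For each $x\in\mathcal X$ there is a monic filter $h$ of order $L$ with*

$$\|h\|_2\le A,\qquad \|\widehat h\|_\infty\le\tfrac87A,\qquad \|h*x\|_\infty\le\tfrac32\sqrt{2L+1}\,Ae^{-N}P\beta.$$

The reference filter has error about $Ae^{-N}$, and Lemma 1 multiplies this by a second factor $A$. The product $e^{-(1-2\nu)N}$ decays precisely when $\nu<1/2$, which explains the threshold.

For very narrow bands, a shorter reference filter exists. We use it to obtain a prefix bound of the right order uniformly in $\mu$.

**Lemma 3.** *Let $\mu\le10^{-4}$ and let $J\ge1$ be an integer. Set $L=4PJ$, $M=(34\mu)^{-J}$ and $A^2=(2L+2)^{1/4}M^{1/2}$. For each $x\in\mathcal X$ there is a monic filter $h$ of order $L$ with*

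$$\|h\|_2\le A,\qquad \|h*x\|_\infty\le2\sqrt{L+1}\,A(35\mu)^JP\beta.$$

*Proof.* Let $V$ be the $PJ\times(L+1)$ matrix with columns

$$v_i=\big(e^{\jmath\omega_piT_S}(i/L)^m\big)_{0\le p<P,\ 0\le m<J},\qquad 0\le i\le L,$$

where $0^0=1$. Put $w_i=(\delta_i,Mv_i)$, with $\delta_i$ the $i$-th unit vector of $\mathbb C^{L+1}$. The entries of $V$ have modulus at most one. By the AM–GM inequality for eigenvalues, the Gram determinant of the $w_i$ satisfies

$$\det(I+M^2V^*V)=\det(I+M^2VV^*)\le\big(1+M^2(L+1)\big)^{PJ}.$$

This determinant is the product of the squared distances from $w_i$ to $\operatorname{span}(w_{i+1},\dots,w_L)$. Since $PJ/(L+1)<1/4$, one of these distances, say at $i_0$, is at most $A$. Thus some $c$ supported in $\{i_0,\dots,L\}$ has $c[i_0]=1$ and

$$\|c\|_2^2+M^2\|Vc\|_2^2\le A^2.$$

Expand $\varphi_p((k-i)T_S)$ about $kT_S$ to degree $J-1$, and use Bernstein's inequality $\|\varphi_p^{(m)}\|_\infty\le\Omega_B^m\beta$. With $a=\Omega_BT_SL=4\pi\mu J$, the coefficient of $(i/L)^m$ has modulus at most $\beta a^m/m!$. The remainder has modulus at most $\beta a^J/J!$. Hence, for every $k\in\mathbb Z$,

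$$|(c*x)[k]|\le P\beta A\Big(\frac{e^a}{M}+\sqrt{L+1}\,\frac{a^J}{J!}\Big).$$

Both $e^a/M=(34e^{4\pi\mu}\mu)^J$ and $a^J/J!\le(4\pi e\mu)^J$ are at most $(35\mu)^J$. Take $h[i]=c[i+i_0]$. ∎

### B. Recovery Algorithm

**Theorem 1 (Blind Multiband Unfolding).** *Let $x\in\mathcal X$ and suppose that*

$$T_S<\frac{\pi}{2P\Omega_B},\qquad\text{that is,}\quad \mu<\tfrac12.$$

*If the record has a fold-free prefix of length $2L$, then Algorithm 1 recovers $u[k]$ for all $k\ge0$ in each of the following settings.*

*(i) Choose any $\nu\in(\mu,1/2)$ and set*

$$n=\Big\lceil\frac{4P}{\nu-\mu}\Big\rceil,\qquad Q=\frac{144\,n\rho}{1-2\nu},\qquad N=\Big\lceil\frac{\log(2Q\log Q)}{1-2\nu}\Big\rceil.$$

*Take $L=8nN$ and $\tau=\lambda e^{-2\nu N}/3$, and assume $\|\eta\|_\infty\le\tau/(4\sqrt L)$.*

*(ii) Assume $\mu\le10^{-4}$ and $\eta=0$. Take*

$$J=\Big\lceil\frac{4\log(40P^2\rho)}{\log(1/\mu)}\Big\rceil,\qquad L=4PJ,\qquad \tau=2(L+1)(35\mu)^JP\beta.$$

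> **Algorithm 1: Blind Unfolding by Regularized Prediction**
>
> **Input:** $y,\lambda,L,\tau$.
>
> **Result:** The unfolded samples $u[k]$.
>
> 1. For $0\le k<2L$, set $u[k]=y[k]$.
> 2. For each subsequent $k$:
>    - Compute $g_k$ from (2), using the samples already recovered.
>    - Form the prediction $p_k=-\sum_{i=1}^Lg_k[i]\,u[k-i]$.
>    - Set $u[k]=p_k+\mathscr M_\lambda(y[k]-p_k)$.

*Proof.* Step 1 is correct by the prefix assumption. Let $k\ge2L$, and suppose that all earlier outputs are correct. Then

$$y[k]-p_k=(g_k*u)[k]-r[k].$$

The next output is therefore correct if $|(g_k*u)[k]|<\lambda$. We verify this in both settings, and the theorem follows by induction.

*Setting (i).* Since $N\ge\log n$, Lemma 2 supplies a filter $h$. Only $2L+1$ noise samples enter $\mathcal E_k(h)$, so Parseval's identity gives

$$\begin{aligned}\mathcal E_k(h)&\le\sqrt{L+1}\,\|h*x\|_\infty+\sqrt{2L+1}\,\|\widehat h\|_\infty\|\eta\|_\infty\\&\le A\big(3LP\beta e^{-N}+2\sqrt L\,\|\eta\|_\infty\big).\end{aligned}$$

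The function $e^t/t$ increases for $t\ge1$. It is at least $Q$ at $t=\log(2Q\log Q)$, because $2\log Q\le Q$. Taking $t=(1-2\nu)N$ yields

$$e^{(1-2\nu)N}\ge144\,nN\rho=18L\rho.$$

This says that $3LP\beta e^{-N}\le\tau/2$. The noise term is also at most $\tau/2$, so $\mathcal E_k(h)\le A\tau$. Lemma 1 now gives $|(g_k*u)[k]|\le2A^2\tau=2\lambda/3$.

*Setting (ii).* The filter of Lemma 3 satisfies $\mathcal E_k(h)\le A\tau$. We have $L+1\le5PJ$ and $35\sqrt{\mu/34}\le0.61\,\mu^{1/4}$. Also, $J^{5/4}(0.61)^J\le1$ for all $J\ge1$. Therefore

$$2A^2\tau=2^{9/4}(L+1)^{5/4}\big(35\sqrt{\mu/34}\big)^J\rho\lambda\le36P^{5/4}\mu^{J/4}\rho\lambda<\lambda,$$

and Lemma 1 applies again. ∎

Minimizing (2) amounts to solving a positive definite $L\times L$ system. Its matrix changes by two rank-one terms per step, so each sample costs $O(L^2)$ arithmetic operations after initialization. The choice $\nu=(1+2\mu)/4$ gives the prefix length stated in the introduction.

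**Bandlimited and Bandpass Cases ($P=1,2$).** The admissible sampling period exceeds that in (1) by the factor $\pi e/2\approx4.27$, and the band positions may be unknown.

**Multiband Case ($P>2$).** The factor is $\pi e\,2^{P-2}/P$. It is about $22.8$ for six bands.

The prefix costs at most a constant factor more than in [7]. The proof there takes $\beta\ge2\lambda$ and uses more than $N'P$ initial samples, where $\rho(2^{P-1}e\Omega_BT_S)^{N'}\le1$. This forces $N'\ge\lceil\log\rho/\log(1/\mu)\rceil$. Under (1) we have $\mu<1/(\pi e)$, and $\beta\ge2\lambda$ gives $\rho\ge2P$. Setting (ii) for $\mu\le10^{-4}$, and setting (i) with $\nu=(1+2\mu)/4$ otherwise, then give $2L=O(N'P)$. The implied constant is absolute, but it is large.

### C. An Unknown Number of Bands

For finite-energy signals, only the measure of the aliased spectrum matters.

**Theorem 2 (Arbitrary Spectral Support).** *Let $x\in\ell^2(\mathbb Z)$ with $\|x\|_2\le E$. Suppose that $\widehat x$ vanishes outside an unknown measurable set $K$ with $|K|\le\mu<1/2$. Assume that, for some $0<\sigma\le E$,*

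$$\sum_{k<0}|x[k]|^2+\sum_{k\ge0}|\eta[k]|^2\le\sigma^2,\qquad 4E^{2\mu}\sigma^{1-2\mu}<\lambda.$$

*Set $u[k]=0$ for $k<0$. Run step 2 of Algorithm 1 from $k=0$, with $\tau=2\sigma$ and order $L=k+1$ at time $k$. Then $u[k]$ is recovered for all $k\ge0$.*

*Proof.* The zero extension satisfies $\|u-x\|_2\le\sigma$. Put $N=\log(E/\sigma)$ and $A=e^{\mu N}$. On the unit disc, define the outer function

$$G(z)=\exp\Big(N|K|-N\int_K\frac{\mathsf e(\xi)+z}{\mathsf e(\xi)-z}\,d\xi\Big)=\sum_{i\ge0}\gamma[i]z^i.$$

Then $G(0)=1$ and $|G|\le A$. The boundary modulus of $G$ is at most $Ae^{-N}$ almost everywhere on $K$. By Parseval's identity, $\|\gamma\|_2\le A$ and

$$\|\gamma*u\|_2\le A(e^{-N}E+\sigma)=A\tau.$$

Let $h$ be the truncation of $\gamma$ to order $L$. Since $u$ vanishes at negative times, $h*u$ and $\gamma*u$ agree up to time $k$. Lemma 1 gives

$$|(g_k*u)[k]|\le2A^2\tau=4E^{2\mu}\sigma^{1-2\mu}<\lambda.$$

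The induction used for Theorem 1 completes the proof. ∎

Without noise, every such signal meets the two displayed hypotheses once the record starts early enough.

## III. Optimality

The following limits hold regardless of computational cost.

**Theorem 3 (Limits of Blind Unfolding).** *In each case below, there are $x,\tilde x\in\mathcal X$ whose records both have a fold-free prefix of length $k_0$ and have the stated property.*

*(a) Let $\mu\ge1/2$ and let $k_0$ be arbitrary. The noiseless records are identical, but $x[k_0]\ne\tilde x[k_0]$.*

*(b) Let $\mu<1/2$, let $k_0$ be arbitrary, and let*

$$\epsilon>\sqrt2\,\lambda\,(\rho/4)^{-2\mu/(1-2\mu)}.$$

*For suitable noises of sup norm at most $\epsilon$, added before folding, the records are identical but $u\ne\tilde u$.*

*(c) Let $\mu<1/2$, $\rho\sin\pi\mu\ge1$, and*

$$k_0\le\frac{2P\log\rho}{\log(1/\sin\pi\mu)}.$$

*The noiseless records agree for $0\le k\le k_0$, but $x[k_0]-\tilde x[k_0]=2\lambda$. Hence no causal blind decoder succeeds on both.*

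*Proof.* We first reduce to a single band. Suppose that $\|f\|_\infty\le P\beta$ and that the spectrum of $f$, in cycles per unit, lies in an interval of length $\mu$. Define

$$x(t)=\frac{f(s)}P\sum_{p=0}^{P-1}\mathsf e(ps),\qquad s=\frac{t/T_S-k_0}{P}.\tag{3}$$

Each term has amplitude at most $\beta$ and angular bandwidth at most $2\pi\mu/(PT_S)=2\Omega_B$. Thus $x\in\mathcal X$. Its samples are $x[k_0+Pm]=f(m)$ for $m\in\mathbb Z$, and all other samples vanish. It remains to construct a pair $f,\tilde f$ in each case.

**Sampling Rate (a).** Take

$$f(s)=\lambda\Big(\operatorname{sinc}\frac s2+\operatorname{sinc}\frac{s-1}2\Big),\qquad \tilde f(s)=-\lambda\,\mathsf e(s/2)\Big(\operatorname{sinc}\frac s2-\operatorname{sinc}\frac{s-1}2\Big).$$

Each has bandwidth $1/2$ and amplitude at most $2\lambda\le P\beta$. On the integers, $f-\tilde f$ equals $2\lambda$ at $0$ and $1$ and vanishes elsewhere. At negative integers, both functions have modulus at most $2\lambda/\pi<\lambda$.

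**Noise (b).** Let $M$ be large and even. Let $\mathcal H\cong\mathbb C^{M-k_0}$ be the space of $M$-periodic sequences that vanish at $-k_0,\dots,-1$. Set

$$V=\mathcal H\cap\operatorname{span}\{m\mapsto\mathsf e(\ell m/M):\ell\in\mathbb Z,\ 0\le\ell<\mu M\},\qquad \tilde V=(-1)^mV.$$

These spaces are orthogonal because $\mu<1/2$. Their common dimension $d$ satisfies $\mu M-k_0\le d\le\mu M+1$. Let $U$ be the orthogonal complement of $V\oplus\tilde V$ in $\mathcal H$.

Let $B\subset\mathcal H$ be the cube on which all real and imaginary parts lie in $[-1,1]$. Consider the symmetric convex body

$$\mathcal C=\tfrac{P\beta}2(B\cap V)+\tfrac{P\beta}2(B\cap\tilde V)+\sqrt2\,\epsilon\,(B\cap U).$$

Vaaler's theorem [13] states that every $D$-dimensional central section of a real cube $[-1,1]^{D'}$ has volume at least $2^D$. By orthogonality,

$$\operatorname{vol}\mathcal C\ge(P\beta)^{4d}(2\sqrt2\,\epsilon)^{2(M-k_0-2d)}.$$

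The hypothesis on $\epsilon$ reads $(\rho/4)^{2\mu}\big(\epsilon/(\sqrt2\lambda)\big)^{1-2\mu}>1$. So $\operatorname{vol}\mathcal C>(4\lambda)^{2(M-k_0)}$ for large $M$. Minkowski's convex body theorem then gives a nonzero $\Lambda$-valued sequence

$$w=f-\tilde f+\zeta,\qquad f\in V,\quad \tilde f\in\tilde V,\quad \zeta\in U,$$

with $|f(m)|,|\tilde f(m)|\le P\beta/\sqrt2$ and $|\zeta(m)|\le2\epsilon$.

Extend $f$ and $\tilde f$ to $\mathbb R$ as trigonometric polynomials with frequencies in $[0,\mu]$ and $[\frac12,\frac12+\mu]$. After demodulation, each has frequencies in $[-\frac14,\frac14]$. By Poisson summation, it is then reproduced from its integer samples by the kernel $\operatorname{sinc}(s)\operatorname{sinc}(s/2)$. Cauchy–Schwarz gives

$$\sum_m\Big|\operatorname{sinc}(s-m)\operatorname{sinc}\frac{s-m}2\Big|\le\sqrt{1\cdot2}.$$

Thus both functions are bounded by $P\beta$ on $\mathbb R$, and (3) applies.

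Use the noises $\zeta(m)/2$ and $-\zeta(m)/2$ at the times $k_0+Pm$, and zero elsewhere. Then $u$ and $\tilde u$ vanish on the prefix. Their difference is a nonzero periodic $\Lambda$-valued sequence, so the records coincide.

**Prefix Length (c).** Put $q=\sin\pi\mu$ and $J=\lfloor\log\rho/\log(1/q)\rfloor\ge1$. For $0\le i\le J$, let

$$\vartheta_i=\frac{\pi(2i-J)}{J+1},\qquad \alpha_i=2\arcsin\Big(q\sin\frac{\vartheta_i}2\Big),\qquad z_i=e^{\jmath\alpha_i}.$$

Then $|\alpha_i|\le\min(|\vartheta_i|,2\pi\mu)$. Define

$$W(z)=\prod_{i=0}^J(z-z_i),\qquad \phi(t)=\sum_{i=0}^J\frac{e^{\jmath\alpha_i(t+J)}}{W'(z_i)}.$$

Lagrange interpolation gives $\phi(0)=1$ and $\phi(-1)=\dots=\phi(-J)=0$.

We next bound $\phi$ on $\mathbb R$. The numbers $\sin(\vartheta_i/2)$ are the zeros of the Chebyshev polynomial $C_{J+1}$ of the first kind. Pairing conjugate roots of $W$ shows that

$$|W(e^{\jmath\alpha})|=2q^{J+1}\big|C_{J+1}\big(q^{-1}\sin(\alpha/2)\big)\big|.$$

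Dividing by $|\alpha-\alpha_i|$ and letting $\alpha\to\alpha_i$, we obtain

$$|W'(z_i)|=(J+1)q^J\,\frac{\cos(\alpha_i/2)}{\cos(\vartheta_i/2)}\ge(J+1)q^J.$$

Hence $\|\phi\|_\infty\le q^{-J}\le\rho$.

Now let $t\in\{-J-\frac12,\dots,-\frac12\}$ and $a=t+J+1$, so that $\frac12\le a\le J+\frac12$. The value $\phi(t)$ is the sum of the residues of $z^{a-1}/W(z)$, taken with the principal branch. For $s\ge0$, the inequality $|\alpha_i|\le|\vartheta_i|$ implies

$$|W(-s)|\ge\prod_i|s+e^{\jmath\vartheta_i}|=1+s^{J+1}.$$

A keyhole contour around the negative axis therefore gives

$$|\phi(t)|\le\frac1\pi\int_0^\infty\frac{s^{a-1}\,ds}{1+s^{J+1}}=\frac1{(J+1)\sin\frac{\pi a}{J+1}}<1.$$

Take $f(s)=\lambda\phi(s/2)$ and $\tilde f(s)=-\mathsf e(s/2)f(s)$. Each has bandwidth at most $\mu$ and amplitude at most $P\beta$. For integers $-2J-1\le m\le-1$, both vanish when $m$ is even. When $m$ is odd, they agree and have modulus below $\lambda$. Since $k_0<2P(J+1)$, this accounts for the whole prefix in (3). Finally, $f(0)=\lambda$ and $\tilde f(0)=-\lambda$ fold to the same value. ∎

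The two signals in each example use different carriers, so these limits concern blind decoders only.

**Corollary 1.** *Fix $P$ and $\mu<1/2$, and let $\rho\to\infty$.*

*(i) The shortest fold-free prefix that permits causal blind unfolding of all noiseless records from $\mathcal X$ lies, for large $\rho$, between*

$$\frac{2P\log\rho}{\log(1/\sin\pi\mu)}\qquad\text{and}\qquad\frac{CP\log\rho}{\log(1/\sin\pi\mu)},$$

*where $C$ is an absolute constant. Algorithm 1 attains the upper bound.*

*(ii) With a prefix of length $O(\log^2\rho)$, Algorithm 1 tolerates noise of sup norm*

$$\lambda\,\rho^{-2\mu/(1-2\mu)}(\log\rho)^{-O(1)},$$

*with implied constants depending on $P$ and $\mu$. For noise added before folding, no blind decoder improves the exponent of $\rho$, whatever its delay or finite prefix length.*

*Proof.* The impossibility statements are Theorem 3(c) and 3(b).

For the upper bound in (i) with $\mu>10^{-4}$, take $\nu=(1+2\mu)/4$ in Theorem 1(i). This gives

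$$2L\le(544+o(1))\frac{P\log\rho}{(1-2\mu)^2}.$$

The ratio $\log(1/\sin\pi\mu)/(1-2\mu)^2$ is bounded on $[10^{-4},1/2)$, so the claim follows in this range. For $\mu\le10^{-4}$, Theorem 1(ii) gives $2L=(32+o(1))P\log\rho/\log(1/\mu)$, and $\sin\pi\mu\ge\mu$.

For (ii), take $\nu=\mu+1/\log\rho$. Then $n$ and $N$ are $O(\log\rho)$, and $Q=O(\rho\log\rho)$. The permitted noise is

$$\frac{\tau}{4\sqrt L}\ge\frac{\lambda}{12e\sqrt L}\,(2Q\log Q)^{-2\nu/(1-2\nu)},$$

which has the stated form. ∎

## IV. Conclusions

Given a sufficiently long fold-free prefix, bounded MB signals with unknown carriers can all be unfolded from one modulo channel exactly when the sampling rate exceeds twice the Landau rate. Regularized linear prediction reaches this threshold. With suitable parameters, it also attains the optimal order of the causal prefix or the optimal noise exponent at large dynamic range.

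The guarantees are worst-case and assume exact arithmetic in the decoder. Their constants are not optimized, and we report no experiments. Finding the exact prefix constant and removing the logarithmic loss in the noise bound remain open.

## V. Supplementary Material

*Proof of Lemma 2.* The aliased spectrum of $x$ lies in a union $K\subset\mathbb R/\mathbb Z$ of $P$ closed arcs of length $\mu/P$, centered at the points $\omega_pT_S/2\pi$. The hypotheses give $n>8$ and $N>2$.

**A Majorant of the Spectrum.** Extend each arc by $1/(2n)$ on both sides, and then move its endpoints outward to the grid $\frac1n\mathbb Z$. The resulting union $K^+$ has measure at most $\mu+3P/n<1/2$. It consists of at most $P$ disjoint closed arcs $[a_l,b_l]$ with distinct grid endpoints.

We follow Selberg's majorant construction. Let $\psi(\xi)=\xi-\lfloor\xi\rfloor-\frac12$, and let

$$\Phi(\xi)=\sum_{|m|<n}(1-|m|/n)\,\mathsf e(m\xi)\ge0$$

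be the Fejér kernel. By Vaaler's approximation theorem [14], there is a real trigonometric polynomial $\psi_n$ of degree less than $n$ with $|\psi-\psi_n|\le\Phi/(2n)$. Set

$$S(\xi)=|K^+|+\sum_l\Big[\psi_n(\xi-b_l)-\psi_n(\xi-a_l)+\frac{\Phi(\xi-a_l)+\Phi(\xi-b_l)}{2n}\Big].$$

Away from the endpoints,

$$\mathbf 1_{K^+}(\xi)=|K^+|+\sum_l[\psi(\xi-b_l)-\psi(\xi-a_l)].$$

Moreover, $\sum_{m=0}^{n-1}\Phi(\xi-m/n)=n$. These identities and the continuity of $S$ give $\mathbf 1_{K^+}\le S\le2$ everywhere. Write $S_m$ for the Fourier coefficients of $S$. Its mean satisfies $S_0\le\mu+4P/n\le\nu$.

**The Filter.** Define

$$F(z)=S_0+2\sum_{m=1}^{n-1}S_mz^m,\qquad G(z)=e^{N(S_0-F(z))}=\sum_{i\ge0}\gamma[i]z^i.$$

Then $\operatorname{Re}F(\mathsf e(\xi))=S(\xi)$ and $\gamma[0]=1$. Consequently, $|G(\mathsf e(\xi))|\le A$ for all $\xi$, and $|G(\mathsf e(\xi))|\le Ae^{-N}$ on $K^+$. Let $h$ be the truncation of $\gamma$ to $\{0,\dots,L\}$. It is monic, and $\|h\|_2\le A$.

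**Truncation Error.** The Laurent polynomial $R(z)=\sum_{|m|<n}S_mz^m$ satisfies

$$2R(z)=F(z)+\overline{F(1/\bar z)},$$

and $|R-1|\le1$ on the unit circle. Let $|z|=e^{1/n}$. The maximum principle for $z^{-n}(R(z)-1)$ outside the disc gives $|R(z)-1|\le e$. The maximum principle inside the disc gives $\operatorname{Re}F(1/\bar z)\le2$. Thus $\operatorname{Re}F(z)\ge-2e>-6$.

Cauchy's estimate now yields $|\gamma[i]|\le Ae^{6N-i/n}$. Therefore

$$\sum_{i>L}|\gamma[i]|\le nAe^{6N-L/n}=nAe^{-2N}\le Ae^{-N}.\tag{S1}$$

In particular, $\|\widehat h\|_\infty\le A(1+e^{-N})\le\frac87A$.

**Action on the Signal.** Choose $0\le\chi\le1$ with Lipschitz constant $4n$, equal to one within distance $1/(4n)$ of $K$ and zero beyond distance $1/(2n)$. Its support lies in $K^+$. Define the sequence $c$ by $\widehat c(\xi)=\chi(\xi)G(\mathsf e(\xi))$. Then $\|c\|_2\le Ae^{-N}$.

On the unit circle with normalized measure,

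$$\|F'\|_2^2=4\sum_{m=1}^{n-1}m^2|S_m|^2\le2n^2\|S-1\|_2^2\le2n^2.$$

Differentiating $\widehat c$ and applying Parseval's identity gives

$$\Big(\sum_ii^2|c[i]|^2\Big)^{1/2}\le Ae^{-N}\Big(\frac{2n}\pi+\sqrt2\,nN\Big)\le\frac L4Ae^{-N}.$$

Apply Cauchy–Schwarz separately to $|i|\le L$ and $|i|>L$. This yields

$$\|c\|_1\le\Big(\sqrt{2L+1}+\sqrt{\frac2L}\,\frac L4\Big)Ae^{-N}\le\frac54\sqrt{2L+1}\,Ae^{-N}.\tag{S2}$$

The transform of the summable sequence $\gamma-c$ vanishes near $K$, and this implies $(\gamma-c)*x=0$. Indeed, the finite measure $\mathfrak m=\sum_i(\gamma[i]-c[i])\delta_{iT_S}$ has Fourier transform zero on a neighborhood of the spectrum of $x$. Choose a Schwartz function $\kappa$ whose transform is supported in that neighborhood and equals one near the spectrum. Then $\mathfrak m*x=\mathfrak m*\kappa*x=0$.

It follows that $h*x=c*x-(\gamma-h)*x$. Using (S1), (S2) and $\|x\|_\infty\le P\beta$, we conclude that

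$$\|h*x\|_\infty\le\Big(\frac54\sqrt{2L+1}+1\Big)Ae^{-N}P\beta\le\frac32\sqrt{2L+1}\,Ae^{-N}P\beta.\qquad∎$$

## References

[1] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[2] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 993–1009, 2009.

[3] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839; arXiv:1905.03901.

[4] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, no. 8, pp. 1167–1171, 2019.

[5] W. Yan *et al.*, "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," arXiv:2509.12971, 2025.

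[6] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[7] G. Shtendel and A. Bhandari, "Unlimited sampling of multiband signals: Single-channel acquisition and recovery," *IEEE Signal Process. Lett.*; arXiv:2510.27110, 2025.

[8] R. Guo and A. Bhandari, "Spectrum blind unlimited sampling of multi-band signals," in *Proc. IEEE ICASSP*, 2025.

[9] A. Weiss, E. Huang, O. Ordentlich, and G. W. Wornell, "Blind modulo analog-to-digital conversion," arXiv:2108.08937, 2021.

[10] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 2, pp. 157–179, 2009.

[11] D. Ostrovsky, Z. Harchaoui, A. Juditsky, and A. Nemirovski, "Structure-blind signal recovery," arXiv:1607.05712, 2016.

[12] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Trans. Inf. Theory*, vol. 15, no. 1, pp. 122–127, 1969.

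[13] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, no. 2, pp. 543–553, 1979.

[14] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, no. 2, pp. 183–216, 1985.
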